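# Critical Group Sizes for Optimization via Simulation with Common Random Numbers and Matérn Sampling Correlations

Claude

*Autonomous unpublished manuscript*

This paper asks how many alternatives must share a random number seed to obtain the full benefit of common random numbers (CRN). Output is normal with known covariance, and the noise consists of a common shock, a Matérn field of smoothness $\nu$, and white noise. Suppose the alternatives form a cube or a cubic lattice in $\mathbb R^d$ at least one correlation length wide. We show that groups of $\lfloor\nu\rfloor+2$ alternatives, each simulated on a fresh seed, can reproduce exactly the output law of every adaptive policy, however it reuses seeds. The number of samples grows by a factor that depends only on $d$ and the Matérn kernel. For each smaller group size we find the best factor up to constants, and it diverges as the mesh and the white noise vanish. For arbitrary finite sets of alternatives, with purely Matérn noise and noninteger $\nu$, the critical group size equals the finiteness number of Whitney's extension problem. With $\nu=3/2$, it is $3$ on cubic lattices and $3\cdot2^{d-1}$ on general sets.

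*Key words*: optimization via simulation; common random numbers; comparison of experiments; Whitney extension

---

In optimization via simulation, an analyst spends a limited number of simulation runs to find an alternative with large expected performance. Running several alternatives on the same seed correlates their errors, which can make comparisons much more precise. A sequential algorithm must therefore decide both where to sample and which samples should share a seed.

Xie et al. (2016) combine CRN with correlated prior beliefs in a knowledge-gradient algorithm. They simulate at most two alternatives per seed, because the value of observing a difference can be computed in closed form. Pearce et al. (2022) allow any seed to be revisited at any time, and report numerical improvements. Comparing two myopic algorithms does not show whether pairs are intrinsically too restrictive, or what should replace them if they are.

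We answer this question by comparing the sampling mechanisms themselves. The *price* of groups of size $m$ is the least factor by which the budget must grow for such groups to reproduce the observations of any policy. An upper bound on the price applies to every prior, budget, stopping rule and terminal loss.

Our first result determines the price up to constants for every $m$, in the normal noise model of Pearce et al. (2022) with a Matérn component and known parameters. The alternatives form a cube or cubic lattice at least one correlation length wide. The price is bounded, uniformly in the mesh and the variance components, exactly when $m>\nu+1$. In this sense pairs suffice when $\nu<1$, triples when $\nu=3/2$, and quadruples when $\nu=5/2$. Larger groups and unlimited seed reuse then save at most a constant factor.

Our second result concerns arbitrary finite feasible sets, with purely Matérn noise of noninteger smoothness. There the critical group size coincides with a classical invariant of smooth interpolation, and can grow exponentially with the dimension.

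Earlier analyses of CRN mostly treat a particular procedure or loss. They include selection procedures (Nelson and Matejcik 1995, Chick and Inoue 2001), kriging prediction (Chen et al. 2012), best-arm identification (Saad et al. 2023), and convex optimization from two evaluations (Duchi et al. 2015). Schaden and Ullmann (2020) optimize linear estimators over groups of coupled models. Closest to our sampling design is the multilevel method of Heinrich and Sindambiwe (1999), which approximates a smooth mean function from interpolation differences on regular grids. The present problem differs in that the points are irregular, arrive adaptively, and must be paid for without a factor for the number of scales.

Several of our tools come from elsewhere. Emulation is the comparison of experiments of Blackwell (1953). Its link to information matrices is due to Hansen and Torgersen (1974), and Greenshtein (1996) studies sequential comparison. We patch local polynomials as in Whitney (1934). Describing a smoothness norm on $t$ points by $O(t)$ local quantities follows Fefferman and Klartag (2009) and Fefferman et al. (2014), who build on Callahan and Kosaraju (1995). Our main technical step is a one-sided inequality of this kind whose terms are chosen online and involve only $\lfloor\nu\rfloor+2$ collinear points each.

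§1 defines the model. §2 gives a generic emulation algorithm, and §3 supplies its allocation rule. §4 states the main results, and §5 concludes. Proofs are in the Appendix.

## 1. Sampling Model and the Price of Small Groups

### 1.1. Sampling Model

Let $\mathcal X\subset\mathbb R^d$ be the set of alternatives. Sampling $x$ on seed $s$ returns $\theta(x)+\epsilon_s(x)$. The mean $\theta$ is an arbitrary unknown function, and the $\epsilon_s$ are independent centered normal fields with covariance $\Lambda$. A *policy* chooses each pair $(x,s)$ in light of its earlier observations. An *$m$-group policy* chooses at each stage a set of at most $m$ alternatives and samples them on a new seed. Independent randomization is free.

ASSUMPTION 1. *The covariance $\Lambda$ is known and has the form*
$$\Lambda(x,x')=\sigma_c^2+\int e^{i\langle\omega,x-x'\rangle}p(\omega)\,d\omega+\sigma_w^2\mathbf 1\{x=x'\},$$
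*where $\sigma_c,\sigma_w\ge0$, $\nu>0$, and $p(\omega)(1+|\omega|^2)^{\nu+d/2}$ lies between two positive constants.*

The middle term covers every Matérn kernel, and we take its variance and length scale as units. The other two terms form the compound sphericity model used by Xie et al. (2016).

ASSUMPTION 2. *For some $L\ge1$, either $\mathcal X=[0,L]^d\cap h\mathbb Z^d$ with $L$ a multiple of the mesh $h>0$, or $\mathcal X=[0,L]^d$ and $h=0$.*

Set
$$q=\lfloor\nu\rfloor,\qquad M=(q+1)^2,\qquad \delta=\max\{h,\sigma_w^{1/\nu}\}.$$
The *resolution* $\delta$ is the finest scale at which the smoothness of the noise can be used.

Distances between alternatives are in the maximum norm. We write $a\lesssim b$ or $a=O(b)$ when $a\le Cb$, with $C$ depending only on $d$, $\nu$ and the two constants in Assumption 1. We write $a\asymp b$ when also $b\lesssim a$. These constants never depend on $h$, $L$, $\sigma_c$ or $\sigma_w$.

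### 1.2. Emulation and Information

An $m$-group policy *emulates* a policy $\pi$ if it answers the requests of $\pi$ in sequence so that, for every $\theta$, the requests and answers have the same joint law as when $\pi$ calls the simulator. The *price* $\kappa_m$ is the infimum of the $\kappa$ such that every policy has an $m$-group emulator that uses at most $\kappa n$ samples for its first $n$ answers, for all $n$. The first answer needs a sample, so $\kappa_m\ge1$.

A *functional* is a finite sum $\lambda(f)=\sum_x\lambda_xf(x)$. Its *symbol* is $\hat\lambda(\omega)=\sum_x\lambda_xe^{i\langle\omega,x\rangle}$, and its variance on one seed is
$$\operatorname{Var}\lambda=\sigma_c^2\Big(\sum_x\lambda_x\Big)^2+\int|\hat\lambda|^2p\,d\omega+\sigma_w^2\sum_x\lambda_x^2.\tag{1}$$
For a finite set $S$, let $I_S$ be the matrix $\Lambda(S,S)^{-1}$, padded with zeros as needed. Define
$$\|f\|_S^2=f^\top I_Sf=\max_{\lambda\ne0\text{ supported on }S}\frac{\lambda(f)^2}{\operatorname{Var}\lambda}.\tag{2}$$
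This is the information that one CRN sample of $S$ carries about a shift of $\theta$ in the direction $f$.

## 2. Generic Emulation Algorithm

Suppose distinct alternatives $x_1,x_2,\dots$ are requested on one seed, and let $S_t=\{x_1,\dots,x_t\}$. A *covering rule* maps $x_1,\dots,x_t$ to a list $\mathcal T_t$ of groups that extends $\mathcal T_{t-1}$ and satisfies
$$\|f\|_{S_t}^2\le\sum_{T\in\mathcal T_t}\|f\|_T^2\qquad\text{for all }f.\tag{3}$$
Groups may be repeated. For each seed named by $\pi$, the emulator keeps a vector $W$ and a matrix $B$, both initially zero, which hold information not yet passed to $\pi$. Repeated requests are answered from memory. A new request $x_t$ is handled as follows.

1. **Sample:** Simulate each new group $T$ of $\mathcal T_t$ on a fresh seed, obtaining $Y_T$. Add $I_TY_T$ to $W$ and $I_T$ to $B$.

2. **Extract:** By block inversion, $I_{S_t}-I_{S_{t-1}}=aa^\top$ for a vector $a$ supported on $S_t$ with $a(x_t)\neq0$. With $B^+$ the pseudoinverse and $Z$ a new standard normal variable, set
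$$u=a^\top B^+W+(1-a^\top B^+a)^{1/2}Z.$$

3. **Answer:** Return the value $y(x_t)$ that solves $a^\top y=u$, where the other entries of $y$ are the earlier answers on this seed.

4. **Update:** Replace $W$ by $W-au$ and $B$ by $B-aa^\top$.

LEMMA 1. *Let $\Lambda$ be known and positive definite on finite sets.*

*(a) If a covering rule uses groups of size at most $m$ and always has $\sum_{T\in\mathcal T_t}|T|\le\kappa t$, then $\kappa_m\le\kappa$.*

*(b) If $\kappa_m<\infty$, then $\|f\|_S^2\le\kappa_m|S|\sup_{|T|\le m}\|f\|_T^2$ for all $f$ and all finite $S\subset\mathcal X$.*

## 3. Allocation Rule

We build a covering rule from three kinds of functional, called *tests*. If $\delta>1/(4M)$, only the third kind is used.

Otherwise, fix $\ell_0\in(1/(4M),1/(2M)]$, with $\ell_0/h$ a power of two if $h>0$. Let $\ell_j=2^{-j}\ell_0$, and let $J$ be the largest $j$ with $\ell_j\ge\delta$. Take $J=\infty$ if $\delta=0$. The integers $0\le j\le J$ are the *levels*. Below, $v\in\mathbb Z^d$ satisfies $1\le|v|\le q+1$, and all evaluation points lie in $\mathcal X$.

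**One-scale tests.** Let $P$ be the polynomial of degree at most $q$ on a line that interpolates $f$ at $x,x+\ell_jv,\dots,x+q\ell_jv$. For $y$ on this line with $|y-x|\le(M+5)\ell_j$, the test is
$$\ell_j^{-\nu}\,[f(y)-P(y)].$$
These tests include the scaled differences of order $q+1$.

**Two-scale tests.** For levels $a<b$ and $0\le i\le q$, let
$$N_i=\{0,\ell_b,\dots,i\ell_b\}\cup\{(i+1)\ell_a,\dots,q\ell_a\}.\tag{4}$$
Let $[N_i]f$ be the divided difference of $z\mapsto f(x+zv)$ on these $q+1$ nodes. For $1\le i\le q$, the test is
$$\ell_a^{\,q-\nu}\big([N_i]f-[N_{i-1}]f\big),$$
divided further by $\sqrt{b-a}$ if $i=\nu$.

**Global tests.** With $\sigma^2=1+\sigma_w^2$, these are $[f(x)-f(x')]/\sigma$ and $f(x)/(\sigma^2+\sigma_c^2)^{1/2}$.

PROPOSITION 1. *Under Assumptions 1 and 2, there is a rule that maps $x_1,\dots,x_t$ to a list $\mathcal L_t$ of tests, extending $\mathcal L_{t-1}$, such that*
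$$|\mathcal L_t|\lesssim t,\qquad \|f\|_{S_t}^2\lesssim\sum_{\lambda\in\mathcal L_t}\lambda(f)^2\quad\text{for all }f.$$

Testing near every requested point at every level would cost an extra factor of order $J$. Two-scale tests avoid this by crossing, at bounded cost, any range of levels over which a cluster of requests is isolated.

The cost of a test depends on the permitted group size through
$$\Pi_m(\delta)=1+\int_{\min(\delta,1)}^1\ell^{\,2(m-1-\nu)}\,\frac{d\ell}{\ell}.$$
For noninteger $\nu$, let $C^\nu$ be the space of functions on $\mathbb R^d$ with bounded derivatives through order $q$ whose $q$th derivatives are Hölder continuous with exponent $\nu-q$.

LEMMA 2. *Under Assumptions 1 and 2, for $m\ge2$ every test is a sum of $O(1)$ functionals, each supported on at most $m$ alternatives and having variance $O(\Pi_m(\delta))$. If $\nu$ is not an integer, every test also satisfies $|\lambda(F)|\lesssim\|F\|_{C^\nu}$.*

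## 4. Critical Group Sizes

### 4.1. Cubes and Lattices

THEOREM 1. *Under Assumptions 1 and 2, $\kappa_m\asymp\Pi_m(\delta)$ for every $m\ge2$. In particular, $\kappa_{\lfloor\nu\rfloor+2}\lesssim1$. If $\delta\le1/(4M)$, then*
$$\kappa_m\asymp\begin{cases}(1+\sigma_c^2)\,\delta^{-2\nu},&m=1,\\ \delta^{-2(\nu+1-m)},&2\le m<\nu+1,\\ \log(1/\delta),&m=\nu+1,\\ 1,&m>\nu+1,\end{cases}$$
*where the first three expressions are infinite when $\delta=0$.*

For $\nu=5/2$, the prices of pairs, triples and quadruples are thus of order $\delta^{-3}$, $\delta^{-1}$ and $1$. The price is unchanged if each alternative's noise is multiplied by its own known positive constant, because the emulator can rescale the outputs. The theorem therefore also covers unequal variances.

The same factors govern the problem of selecting the best. The expected opportunity cost of a policy that selects $\hat x$ is $\mathbb E[\sup_x\theta(x)-\theta(\hat x)]$.

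COROLLARY 1. *Let Assumptions 1 and 2 hold.*

*(a) For every prior and every policy using $n$ samples, some $(q+2)$-group policy attains the same expected opportunity cost with $O(n)$ samples.*

*(b) If $2\le m\le q+1$ and $0<\delta\le1/(4M)$, there is a normal prior of rank one with the following property. For every $n\ge q+2$, a policy that uses each seed at most $m$ times needs a budget $\gtrsim\Pi_m(\delta)\,n$ to match the expected opportunity cost of a nonadaptive $(q+2)$-group policy with budget $n$.*

Xie et al. (2016) also experiment with squared exponential sampling correlations. These are infinitely smooth, and no fixed group size has bounded price.

COROLLARY 2. *Let $\Lambda(x,x')=\exp(-\|x-x'\|_2^2/2)$ on the lattice of mesh $h$ in $[0,1]^d$. For each fixed $m$, $\kappa_m$ grows faster than every power of $1/h$ as $h\to0$.*

### 4.2. Arbitrary Sets of Alternatives

Constraints may make the collinear points of §3 infeasible. For noninteger $\nu$, let $\|f\|_{C^\nu(S)}$ be the infimum of $\|F\|_{C^\nu}$ over all $F$ that agree with $f$ on $S$. The *finiteness number* $N(d,\nu)$ is the least $N$ for which
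$$\|f\|_{C^\nu(S)}\lesssim\max_{T\subset S,\ |T|\le N}\|f\|_{C^\nu(T)}\tag{5}$$
holds for all finite $S\subset\mathbb R^d$ and all $f$. It is finite (Fefferman 2005). It equals $2$ for $\nu<1$, and it equals $3\cdot2^{d-1}$ for $1<\nu<2$ (Shvartsman 1987, Brudnyi and Shvartsman 2001).

THEOREM 2. *Let Assumption 1 hold with $\sigma_c=\sigma_w=0$ and noninteger $\nu$. Then $\kappa_m$ is bounded over all finite sets of alternatives $\mathcal X\subset\mathbb R^d$ if and only if $m\ge N(d,\nu)$.*

With eight decision variables and $\nu=3/2$, the critical group size is therefore $3$ on cubic lattices and $384$ on general feasible sets.

## 5. Conclusions

Under Assumptions 1 and 2, the smoothness of the noise determines how many alternatives need to share a seed. Groups of $\lfloor\nu\rfloor+2$ on fresh seeds come within a constant factor of every use of CRN, whatever the prior and the budget. Smaller groups can lose an unbounded factor.

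The results assume normal output and known covariance. The constants depend on the dimension and have not been optimized. The lower bounds are worst-case statements, so smaller groups may suffice for a particular prior. The emulator also samples alternatives that were not requested, so it preserves terminal decisions but need not preserve cumulative regret.

## Appendix

### A. Mathematical Proofs

**Proof of Lemma 1.** (a) We claim that, given the history seen by $\pi$, the vectors $W$ of the different seeds are independent with laws $\mathcal N(B\theta,B)$. This holds initially, and Step 1 preserves it.

After Step 1, $B=\sum_{T\in\mathcal T_t}I_T-I_{S_{t-1}}$, so (3) gives $B\succeq aa^\top$. Hence $a$ lies in the range of $B$ and $a^\top B^+a\le1$. It follows that $u\sim\mathcal N(a^\top\theta,1)$ and $\operatorname{Cov}(W,u)=a$. Therefore $W-au$ is independent of $u$, with mean $(B-aa^\top)\theta$ and covariance $B-aa^\top$. This proves the claim by induction.

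In the real simulator, $a^\top\epsilon_s$ is the standardized error in predicting $\epsilon_s(x_t)$ from $\epsilon_s(S_{t-1})$. So there too $a^\top y$ has conditional law $\mathcal N(a^\top\theta,1)$, and the answers have the correct law. Summing the cost over seeds gives at most $\kappa n$ samples.

(b) Take $\kappa>\kappa_m$ and emulate one CRN sample of $S$. The Kullback–Leibler divergence between its laws under $\theta=f$ and $\theta=0$ is $\|f\|_S^2/2$. The emulator samples at most $\kappa|S|$ groups. By the chain rule, the divergence of its data is at most $\kappa|S|\sup_T\|f\|_T^2/2$. Apply the data processing inequality and let $\kappa\downarrow\kappa_m$. □

**Proof of Lemma 2.** The claims are immediate for global tests. The other tests vanish on constants, so $\sigma_c$ does not enter (1). We use two facts. First, $\sigma_w\le\ell_j^\nu$ at every level. Second, a divided difference of order $r$ is an average of the $r$th derivative over the convex hull of its nodes, divided by $r!$.

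*Case $m\ge q+2$.* Each test has at most $q+2$ points, so it suffices to show that its variance is $O(1)$.

A one-scale test at scale $\ell$ has coefficients $O(\ell^{-\nu})$ and vanishes on polynomials of degree at most $q$. Its symbol is therefore $O(\ell^{-\nu}\min\{1,\ell|\omega|\}^{q+1})$. Since $p(\omega)\lesssim|\omega|^{-2\nu-d}$ and $0<\nu<q+1$, (1) is $O(1)$.

For a two-scale test, let $\mu=[N_i]-[N_{i-1}]$. If $|\omega|\le1/\ell_a$, the averaging formula gives $|\hat\mu(\omega)|\lesssim\ell_a|\omega|^{q+1}$. These frequencies contribute $O(\ell_a^{2(\nu-q)})$ to $\operatorname{Var}\mu$.

Each node in the second part of (4) is at least $\ell_a$ from all the others. The recursion for divided differences thus writes $\mu$ as a combination of single values, with weights $O(\ell_a^{-q})$, and divided differences of orders $r\le i$ and spacing $\ell_b$, with weights $O(\ell_a^{r-q})$. The coefficients of $\mu$ are therefore $O(\ell_a^{i-q}\ell_b^{-i})$, and white noise contributes $O(\ell_a^{2(\nu-q)})$. The frequencies $|\omega|>1/\ell_a$ contribute at most a constant times
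$$\ell_a^{2(i-q)}\int_{1/\ell_a}^\infty\min\{\rho,1/\ell_b\}^{2i}\rho^{-2\nu-1}d\rho.$$
This is $O(\ell_a^{2(\nu-q)})$ if $i<\nu$, and $O(b-a)$ if $i=\nu$. The normalized test has variance $O(1)$.

*Case $2\le m\le q+1$.* We may assume $\delta>0$. Put $r=m-1$. Let $G=1$ if $r<\nu$ and $G=\log(1/\delta)$ if $r=\nu$, so that $\Pi_m(\delta)\asymp\delta^{2(r-\nu)}G$.

In a one-scale test, Newton's formula writes $f(y)-P(y)$ as the interpolation error of degree $r-1$ plus a bounded combination of $r$th differences. Each piece has at most $m$ points, bounded coefficients, and symbol $O(\min\{1,\ell|\omega|\}^r)$. Its variance is $O(\ell^{2r}G)$. After scaling by $\ell^{-\nu}$, this is $O(\Pi_m(\delta))$.

The nodes of a two-scale test are at least $\delta$ apart. The test is thus a combination of divided differences of order $r$ with weights $O(\ell_a^{q-\nu}\delta^{r-q})=O(\delta^{r-\nu})$. Each has coefficients $O(\delta^{-r})$ and symbol $O(\min\{|\omega|,1/\delta\}^r)$, and hence variance $O(G)$.

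Finally, the $C^\nu$ bound follows from Taylor's theorem for one-scale tests, and from the averaging formula for two-scale tests. □

**Preliminary results for Proposition 1.** Lemmas 3–5 concern the case $\delta\le1/(4M)$. Call a quantity $X(f)$ *controlled at size $\beta$* if there are $O(1)$ tests $\lambda_i$, not depending on $f$, with $|X(f)|\lesssim\beta\max_i|\lambda_i(f)|$ for all $f$.

For $x\in\mathcal X$, choose a diagonal sign matrix $D=D_x$ with $x+D[0,1/2]^d\subset[0,L]^d$. At every level, the block $x+\ell_jD\{0,\dots,M\}^d$ lies in $\mathcal X$. Let $P_{j,x}$ be the unique polynomial of total degree at most $q$ that interpolates $f$ at the points $x+\ell_jD\alpha$, for multi-indices $\alpha$ of order at most $q$. Note that $P_{j,x}(x)=f(x)$.

LEMMA 3. *If $y\in\mathcal X$ and $|y-x|\le(M+5)\ell_j$, then $f(y)-P_{j,x}(y)$ is controlled at size $\ell_j^\nu$.*

**Proof of Lemma 3.** First let $y$ lie in the block, which we rescale to $\{0,\dots,M\}^d$. Consider all differences of order $q+1$ inside the block whose step is a coordinate vector or a nonzero $v\in\{0,\dots,q\}^d$.

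Suppose they all vanish. The coordinate differences show that $f$ agrees on the block with a polynomial $F$ of degree at most $q$ in each variable. The difference of $F$ with step $v$ is another such polynomial. It vanishes on $\{0,\dots,q\}^d$, because $q+(q+1)q\le M$, and so it vanishes identically. Thus $z\mapsto F(zv)$ has degree at most $q$. Each homogeneous part of $F$ of degree above $q$ therefore vanishes on $\{0,\dots,q\}^d$, and is zero. Hence $f=P_{j,x}$ on the block.

By finite-dimensional linear algebra, for general $f$ each value of $f-P_{j,x}$ on the block is a fixed linear combination of these differences. This proves the claim on the block.

For general $y$, let $E_i$ denote interpolation in coordinate $i$ at the first $q+1$ block coordinates. Then
$$f-P_{j,x}=\sum_{i=1}^dE_1\cdots E_{i-1}(1-E_i)f+E_1\cdots E_d(f-P_{j,x}).$$
At $y$, the sum is $\ell_j^\nu$ times a bounded combination of one-scale tests along coordinate lines. Their points are feasible because $\mathcal X$ is a product set. The last term is a bounded combination of values of $f-P_{j,x}$ on the block. □

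LEMMA 4. *For levels $a<b$, expand $P_{b,x}-P_{a,x}$ in monomials centered at $x$. The coefficients of degree $r<\nu$ are controlled at size $\ell_a^{\nu-r}$. If $\nu$ is an integer, those of degree $\nu$ are controlled at size $\sqrt{b-a}$.*

**Proof of Lemma 4.** If $q=0$, the difference is zero. Otherwise each homogeneous part is determined by its values at $Dv$, for nonzero $v\in\{0,\dots,q\}^d$. It therefore suffices to control the coefficient of $z^r$ on each line $x+zDv$.

Let $p_i$ interpolate $f$ on this line at the nodes $N_i$. By Lemma 3, the $r$th coefficients of $p_0-P_{a,x}$ and $p_q-P_{b,x}$ are controlled at sizes $\ell_a^{\nu-r}$ and $\ell_b^{\nu-r}\le\ell_a^{\nu-r}$. Also,
$$p_i(z)-p_{i-1}(z)=\big([N_i]f-[N_{i-1}]f\big)\prod_{z'\in N_i\cap N_{i-1}}(z-z').$$
If $i<\nu$, the first factor is controlled at size $\ell_a^{\nu-q}$, and the $r$th coefficient of the product is $O(\ell_a^{q-r})$.

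If $i=\nu$, the first factor is controlled at size $\sqrt{b-a}$, and all the common nodes are $O(\ell_b)$. This gives size $\sqrt{b-a}\,\ell_b^{\nu-r}$, which is $O(\ell_a^{\nu-r})$ for $r<\nu$. Summing over $i$ completes the proof. □

LEMMA 5. *Let $\gamma=\nu+d/2$ and $k=\lfloor\gamma\rfloor+1$. Let finitely many smooth functions $\psi_i$ be assigned to levels. Suppose that those at level $j$ are supported in cubes of side $O(\ell_j)$ with bounded overlap, and that their derivatives of each order $r\le k$ are $O(a_i\ell_j^{\nu-r})$. Then the Sobolev norm satisfies $\|\sum_i\psi_i\|_{H^\gamma}^2\lesssim\sum_ia_i^2$.*

We call $a_i$ the *amplitude* of $\psi_i$.

**Proof of Lemma 5.** Let $u_j$ be the sum of the functions at level $j$, and let $A_j$ be the sum of their squared amplitudes. Then $\|u_j\|_{L^2}^2\lesssim\ell_j^{2\gamma}A_j$ and $\|u_j\|_{H^k}^2\lesssim\ell_j^{2\gamma-2k}A_j$.

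Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $w_j=(\ell_j\langle\omega\rangle)^{-2\gamma}+(\ell_j\langle\omega\rangle)^{2k-2\gamma}$. The two bounds give $\int w_j\langle\omega\rangle^{2\gamma}|\hat u_j|^2\lesssim A_j$. Summing two geometric series gives $\sum_j1/w_j\lesssim1$. By Cauchy–Schwarz, $|\sum_j\hat u_j|^2\lesssim\sum_jw_j|\hat u_j|^2$. Multiply by $\langle\omega\rangle^{2\gamma}$ and integrate. □

LEMMA 6. *There are increasing edge sets $G_k$ on $\{1,\dots,k\}$, with $|G_k|\lesssim k$, such that for all reals $f_1,\dots,f_k$,*
$$\min_c\Big\{\frac{c^2}{\sigma_c^2}+\sum_i\frac{(f_i-c)^2}{\sigma^2}\Big\}\lesssim\sum_{\{i,i'\}\in G_k}\frac{(f_i-f_{i'})^2}{\sigma^2}+\sum_i\frac{f_i^2}{\sigma^2+\sigma_c^2}.$$

Here and below, a zero variance in a denominator forces its numerator to be zero, and the term is dropped.

**Proof of Lemma 6.** With $\bar f$ the average, the minimum equals
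$$\sum_i\frac{(f_i-\bar f)^2}{\sigma^2}+\frac{k\bar f^2}{\sigma^2+k\sigma_c^2}.$$
The second term is at most the last sum in the lemma.

For each $n$, there is an expander on $2^n$ vertices (Hoory et al. 2006). It has $O(2^n)$ edges, and the sum of squared deviations from the average is at most an absolute constant times the sum of squared edge differences. Let $G_k$ contain such a graph on $\{1,\dots,2^n\}$ for each $2^n\le k$, together with the edges $\{i,i-2^n\}$ for $2^n<i\le\min\{k,2^{n+1}\}$.

Take the largest $n$ with $2^n\le k$, and let $c'$ be the average of the first $2^n$ values. Then
$$\sum_{i\le k}(f_i-\bar f)^2\le3\sum_{i\le2^n}(f_i-c')^2+2\sum_{2^n<i\le k}(f_i-f_{i-2^n})^2,$$
which bounds the first term. □

**Proof of Proposition 1.** Write $S=S_t$. If $f=c+g+e$ on $S$, with $c$ constant, then (1), (2) and Cauchy–Schwarz give
$$\|f\|_S^2\lesssim\frac{c^2}{\sigma_c^2}+\|g\|_{H^\gamma}^2+\sum_{x\in S}\frac{e(x)^2}{\sigma_w^2}.\tag{6}$$

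Suppose first that $\delta>1/(4M)$. If $\sigma_w^{1/\nu}>1/(4M)$, take $g=0$ and $e=f-c$. Otherwise $h>1/(4M)$ and $\sigma\asymp1$, and we take $e=0$ and interpolate $f-c$ by disjoint smooth bumps of fixed width. In both cases (6) is $O(c^2/\sigma_c^2+\sum_{x\in S}(f(x)-c)^2/\sigma^2)$, and Lemma 6 supplies the tests. From now on, $\delta\le1/(4M)$.

*Step 1: cells, links and runs.* The *cells* of level $j$ are the open cubes $\ell_j(z+(-1,1)^d)$, $z\in\mathbb Z^d$, that meet $S$. To find the *anchor* $u(Q)$ of a cell $Q$, take the earliest request in $Q$, and then the earliest request at distance less than $\ell_j$ from it. The anchor never changes, and it is within $3\ell_j$ of every point of $Q$. A *link* is a pair of cells, at levels $j$ and $j+1$, that share a point of $S$.

Level $j$ is *quiet at* $x\in S$ if $0<j<J$ and $x$ lies in a set $C\subset S$ with
$$\operatorname{diam}C<\ell_j,\qquad\operatorname{dist}(C,S\setminus C)\ge2\ell_j.$$
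This *cluster* is unique, because
$$C=\{y\in S:|y-x|<\ell_j\}=\{y\in S:|y-x|<2\ell_j\}.\tag{7}$$
A cell is *quiet* if its level is quiet at one of its points of $S$. All its points of $S$ then lie in one cluster, and its anchor is the earliest point of that cluster. Other cells are *busy*. A cluster restricted to earlier requests is a cluster at the earlier time, so a busy cell stays busy.

By (7), consecutive quiet levels at $x$ have the same cluster. A *run* $(u,a,b)$ consists of a maximal interval $[a,b]$ of quiet levels at a point, together with the earliest point $u$ of their common cluster. We allow $b=\infty$, in which case the cluster is $\{u\}$. Each quiet cell belongs to exactly one run.

*Step 2: there are $O(t)$ busy cells.* Levels $0$ and $J$ have $O(t)$ cells. For the other levels, choose nested sets $Z_{-2}\subset Z_{-1}\subset\cdots$, with $Z_j$ a maximal $\ell_j$-separated subset of $S$. Here $\ell_j=2^{-j}\ell_0$ for all integers $j$.

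Let $x\in S$ lie in a busy cell of level $0<j<J$. The set $\{y\in S:|y-x|<\ell_j/2\}$ is not a cluster, so some $y\in S$ satisfies $\ell_j/2\le|y-x|<3\ell_j$. The points of $Z_{j+2}$ nearest to $x$ and to $y$ are distinct and less than $4\ell_j$ apart. One of them therefore lies in $Z_{j+2}\setminus Z_{j-2}$, and it is within $4\ell_j$ of $x$. Charge the cell to that point. Each point is charged at no more than four levels, and by $O(1)$ cells at each.

*Step 3: only $O(t)$ distinct runs occur up to time $t$.* Fix a request $u$, and consider the set of levels at which $u$ is the earliest point of a cluster. Its maximal intervals are the runs of $u$. When $u$ arrives, its cluster can only be $\{u\}$, so the set is an interval or is empty. Afterwards the set can only shrink.

Removing one level $j$ creates at most two new intervals, and makes the level-$j$ cells containing $u$ busy. Two requests whose sets ever contain $j$ are at least $2\ell_j$ apart, since the earlier one is outside the later one's cluster. They therefore lie in different cells. The total number of removals is thus at most the number of busy cells, and Step 2 gives the claim.

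*Step 4: interpolation.* Assign a polynomial $R_Q$ to each cell. A busy cell of level $j$ gets $P_{j,u(Q)}$. All cells of a run $(u,a,b)$ with $b=a$ or $b=\infty$ get $P_{a,u}$.

For any other run, write $P_{b,u}-P_{a,u}=V+V'$. Here $V'$ is the homogeneous part of degree $\nu$ about $u$, which is zero for noninteger $\nu$. The cells of this run at level $a$ get $P_{a,u}$, and those at level $a<j\le b$ get
$$P_{a,u}+V+\frac{j-a}{b-a}V'.$$
Thus $R_Q=P_{j,u(Q)}$ also holds at each finite end of a run.

Fix a smooth $\phi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Let $\phi_Q$ be its rescaling to $Q$. For a constant $c$, define
$$g=\sum_{Q\text{ of level }0}\phi_Q(R_Q-c)+\sum_{\text{links }(Q,Q')}\phi_Q\phi_{Q'}(R_{Q'}-R_Q),\tag{8}$$
where $Q'$ is the finer cell. Only finitely many terms are nonzero, because when $J=\infty$ all sufficiently fine cells belong to infinite runs.

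At $x\in S$ the sum telescopes to
$$c+g(x)=\sum_{Q\text{ of level }J}\phi_Q(x)R_Q(x),$$
with any sufficiently fine level in place of $J$ if $J=\infty$. Put $e=f-c-g$ on $S$. There are three cases.

- If $J=\infty$, each relevant $R_Q$ has the form $P_{a,x}$, so $e(x)=0$.
- If $\ell_J=h$, the only level-$J$ cell containing $x$ has anchor $x$, so again $e(x)=0$.
- Otherwise $\ell_J^\nu\le2^\nu\sigma_w$, and Lemma 3 controls $e(x)$ at size $\sigma_w$. The tests for $x$ are fixed when $x$ arrives.

Hence $O(t)$ tests bound the last term of (6).

*Step 5: amplitudes.* We apply Lemma 5 to (8). By equivalence of norms on polynomials, the term of a link between levels $j$ and $j+1$ has amplitude $\ell_j^{-\nu}\sup_Q|R_{Q'}-R_Q|$.

Suppose at least one cell of the link is busy. A quiet cell in the link is then at an end of its run. Hence
$$R_{Q'}-R_Q=P_{j+1,u(Q')}-P_{j,u(Q)}.$$
At each interpolation node $y$ of the first polynomial, this equals $f(y)-P_{j,u(Q)}(y)$, and $|y-u(Q)|\le(M+5)\ell_j$. Lemma 3 therefore controls the amplitude at size $1$. By Step 2 there are $O(t)$ such links. They persist over time, and their tests never change.

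If both cells are quiet, they belong to one run, which has $O(1)$ links per level. Only runs with $a<b<\infty$ contribute. Let $\tau$ be the largest absolute value of the $O(1)$ tests that Lemma 4 gives for the run. Links between levels $a$ and $a+1$ have amplitude $O(\tau)$, and the others have amplitude $O(\tau/\sqrt{b-a})$. The squared amplitudes of the whole run sum to $O(\tau^2)$. By Step 3, all runs up to time $t$ need $O(t)$ tests together.

A level-$0$ term has amplitude at most a constant times
$$|f(u(Q))-c|+\max_y|f(y)-f(u(Q))|,$$
where $y$ ranges over the interpolation nodes of $P_{0,u(Q)}$. Since $\sigma\asymp1$, global tests control the second part. For the first part and the term $c^2/\sigma_c^2$, minimize over $c$ and apply Lemma 6 to the anchors of the level-$0$ cells in order of appearance. This adds $O(t)$ tests.

Let $\mathcal L_t$ list all the tests called for up to time $t$. It extends $\mathcal L_{t-1}$ and has $O(t)$ entries. The required inequality follows from (6) and Lemma 5. □

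**Proof of Theorem 1.** *Upper bounds.* Let $m\ge2$ and $\Pi_m(\delta)<\infty$. By Lemma 2 and (2), each test satisfies $\lambda(f)^2\lesssim\Pi_m(\delta)\sum_T\|f\|_T^2$, with the sum over $O(1)$ groups of size at most $m$. For each test in Proposition 1, list each of these groups $\lceil C\,\Pi_m(\delta)\rceil$ times. For a large enough constant $C$ this is a covering rule, and Lemma 1(a) gives $\kappa_m\lesssim\Pi_m(\delta)$.

For $m=1$ and $0<\delta\le1/(4M)$, use (6) with $e=f$ if $\delta^\nu=\sigma_w$, and otherwise with disjoint bumps of width $h$ and Lemma 5. This gives $\|f\|_S^2\lesssim\delta^{-2\nu}\sum_{x\in S}f(x)^2$. Since $\Lambda(x,x)\asymp1+\sigma_c^2$, repeating singletons gives the stated bound.

*Lower bounds.* If $m\ge q+2$ or $\delta>1/(4M)$, then $\Pi_m(\delta)\lesssim1\le\kappa_m$. Otherwise choose $\varepsilon\in[\delta,2\delta]$, a multiple of $h$ if $h>0$. If $\delta=0$, take any small $\varepsilon>0$. Set
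$$f(x)=\varepsilon^\nu\cos(\pi x_1/\varepsilon),\qquad S=\{0,\varepsilon e_1,\dots,(q+1)\varepsilon e_1\},$$
where $x_1$ is the first coordinate of $x$ and $e_1$ is the first coordinate vector. The difference of order $q+1$ on $S$ has absolute value $2^{q+1}\varepsilon^\nu$ at $f$. Its variance is $O(\varepsilon^{2\nu})$, as in Lemma 2. Hence $\|f\|_S^2\gtrsim1$.

For $m=1$ we have $\|f\|_{\{x\}}^2\lesssim\varepsilon^{2\nu}/(1+\sigma_c^2)$, and Lemma 1(b) gives the result.

For $2\le m\le q+1$ we use the Turán–Nazarov inequality (Nazarov 1994). It states that a sum $F(z)=\sum_{k=1}^mc_ke^{i\beta_kz}$ with real $\beta_k$ satisfies
$$\sup_I|F|\le(C_0|I|/|E|)^{m-1}\sup_E|F|$$
for every interval $I$ and every subset $E\subset I$ of positive measure, where $C_0$ is an absolute constant.

Let $\lambda$ have at most $m$ points, and put $\omega_*=\pi e_1/\varepsilon$. For $\rho\in\{1,2,4,\dots\}$ with $\rho\le1/(2\varepsilon)$, let $A_\rho$ be the average of $|\hat\lambda|^2$ over the Euclidean shell $\rho\le|\omega|<2\rho$. The part of the shell where $|\hat\lambda|^2\le2A_\rho$ has volume $\gtrsim\rho^d$.

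Seen from $\omega_*$, the shell lies within distance $2\pi/\varepsilon$ and subtends a solid angle $O((\varepsilon\rho)^{d-1})$. By polar coordinates, some ray from $\omega_*$ meets that part in a set of length $\gtrsim\rho$. The Turán–Nazarov inequality on this ray gives
$$A_\rho\gtrsim(\varepsilon\rho)^{2(m-1)}|\hat\lambda(\omega_*)|^2.\tag{9}$$
Summing over shells in (1),
$$\operatorname{Var}\lambda\gtrsim\sum_\rho\rho^{-2\nu}A_\rho\gtrsim\varepsilon^{2\nu}|\hat\lambda(\omega_*)|^2\sum_\rho(\varepsilon\rho)^{2(m-1-\nu)}\gtrsim\lambda(f)^2\,\Pi_m(\varepsilon).$$
Therefore
$$\|f\|_T^2\lesssim1/\Pi_m(\varepsilon)\qquad\text{whenever }|T|\le m.\tag{10}$$
Lemma 1(b) now gives $\kappa_m\gtrsim\Pi_m(\varepsilon)$. If $\delta>0$, then $\Pi_m(\varepsilon)\asymp\Pi_m(\delta)$. If $\delta=0$, let $\varepsilon\downarrow0$, here and in the case $m=1$. Evaluating the integral in $\Pi_m$ gives the remaining cases of the theorem. □

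**Proof of Corollary 1.** For (a), emulate the policy and adopt its selection.

For (b), take $f$ and $S$ from the preceding proof, and let $\theta=Uf$ with $U$ standard normal. Suppose a policy has sampled the set $T_s$ on each seed $s$. The posterior of $U$ is then normal with precision $1+\sum_s\|f\|_{T_s}^2$. With budget $n'$ and $|T_s|\le m$, (10) bounds this sum by a deterministic number $H\lesssim n'/\Pi_m(\delta)$.

Give the policy one more normal observation of $U$ that raises the precision to exactly $1+H$. This cannot increase the opportunity cost of its best selection. The posterior mean is then normal with mean zero and variance $H/(1+H)$. Since $\max f=-\min f=\varepsilon^\nu$, the least expected opportunity cost is
$$\varepsilon^\nu\sqrt{2/\pi}\,\Big(1-\sqrt{H/(1+H)}\Big),$$
which is strictly decreasing in $H$. Sampling $S$ on $\lfloor n/(q+2)\rfloor$ seeds attains the same expression with $H\gtrsim n$. Matching it requires $n'\gtrsim\Pi_m(\delta)\,n$. □

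**Proof of Corollary 2.** Take $f(x)=\cos(\pi x_1/h)$ with $h$ small. Constants here may depend on $d$, $m$ and a fixed integer $r$. The spectral density is bounded below on the shell with $\rho=1$, so (9) gives $\|f\|_T^2=O(h^{-2(m-1)})$ for $|T|\le m$. The $r$th difference with step $he_1$ has absolute value $2^r$ at $f$ and variance $O(h^{2r})$. Lemma 1(b) gives $\kappa_m\gtrsim h^{-2(r-m+1)}$, and $r$ is arbitrary. □

**Proof of Theorem 2.** We first note that, for every finite $S\subset\mathbb R^d$,
$$\|f\|_{C^\nu(S)}\lesssim\|f\|_S\lesssim|S|^{1/2}\|f\|_{C^\nu(S)}.\tag{11}$$
The reproducing kernel Hilbert space of $\Lambda$ is $H^{\nu+d/2}$, with an equivalent norm, and $\|f\|_S$ is the least norm of an interpolant in it. The left inequality is thus the Sobolev embedding into $C^\nu$. For the right inequality, translate $S$ into a cube and apply Proposition 1 with $h=0$ to a $C^\nu$ extension of $f$. Then use the last claim of Lemma 2.

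Let $N=N(d,\nu)$, and suppose $m\ge N$. We use the bounded-depth extension theorem (Luli 2010). For finite $\mathcal X$, it gives a linear map $\mathcal E$ with three properties:

- $\mathcal Ef=f$ on $\mathcal X$.
- $\|\mathcal Ef\|_{C^\nu}\lesssim\|f\|_{C^\nu(\mathcal X)}$.
- For each $y\in\mathbb R^d$, the value $\mathcal Ef(y)$ depends on $f$ only through a fixed set of $O(1)$ points of $\mathcal X$.

Place $\mathcal X$ in a cube, and run the rule of Proposition 1 there with $h=0$. Applying its inequality to $\mathcal Ef$ gives
$$\|f\|_{S_t}^2\lesssim\sum_{\lambda\in\mathcal L_t}\lambda(\mathcal Ef)^2.$$
Each $\lambda(\mathcal Ef)$ depends only on the values of $f$ on a set $U\subset\mathcal X$ of $O(1)$ points. We may therefore replace $f$ in it by any $C^\nu$ extension of $f|_U$. Lemma 2, (5) and (11) then give
$$|\lambda(\mathcal Ef)|\lesssim\|f\|_{C^\nu(U)}\lesssim\max_{T\subset U,\ |T|\le N}\|f\|_T.$$
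Listing these $O(1)$ groups a bounded number of times per test yields a covering rule within $\mathcal X$. By Lemma 1(a), $\kappa_m\lesssim1$.

Conversely, suppose $m<N$ and $\kappa_m\le\kappa<\infty$ for every finite $\mathcal X$. Apply Lemma 1(b) with $\mathcal X=S$, where $|S|\le N$. Together with (11), it gives
$$\|f\|_{C^\nu(S)}\lesssim\sqrt\kappa\max_{T\subset S,\ |T|\le m}\|f\|_{C^\nu(T)}.$$
Substituting this into (5) shows that (5) holds with $m$ in place of $N$. This contradicts the minimality of $N$. □
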